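# Limits of Global Superlinear Convergence for Distributed Optimization Based on Linear Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far global superlinear convergence is possible when the control input is linear in the measured gradients, as it is in the optimal-control algorithms of Guo, Sun, Xu, Zhang and Zhang. The gains may use unlimited memory and depend arbitrarily on time and on the measured Hessians. The objectives are twice continuously differentiable, smooth and strongly convex with condition number $\kappa$, and the agents start from the same point. If the agents keep a common state, global Q-superlinear convergence on the whole class is possible exactly when $\kappa\le2$; beyond that it already fails in one variable. If the agents may use different states, the gains grow at most exponentially and the worst-case error stays bounded, the best worst-case R-order for Lipschitz Hessians is $1+\Theta(\kappa^{-1/2})$. This rate is attained without matrix inversion.

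## I. INTRODUCTION

Second-order information is attractive in multi-agent optimization because it can give high accuracy after few exchanges of data. Newton's method, however, may diverge from a distant initial point. The usual remedy is a line search, which requires further evaluations across the network. It is therefore natural to look for a feedback law that converges globally and superlinearly without testing its own progress.

Several methods address this question. The algorithms DOCMC and DOAOC of [1], which build on [2], are derived from an optimal control problem. They multiply the average gradient by a Hessian-dependent gain that approaches the Newton gain on a fixed schedule, and [1] concludes that they converge globally and superlinearly. A local theory for related iterations is given in [3]. The method of [4] has global quadratic convergence, but its step size, taken from [5], depends on the gradient norm.

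Existing lower bounds do not separate these two designs. Hessians without a Lipschitz bound do not improve worst-case complexity in high dimension [6]. With such a bound, the lower bound of [7] contains an additive term of order $\log\log(1/\epsilon)$. Maximal orders of local root-finding schemes are found in [8]. None of these results forces the order to deteriorate with the condition number. For first-order methods, lower bounds for predetermined coefficients appear in [9], and the conflict between local speed and global stability is studied in [10], [11].

Motivated by [1], we consider all deterministic methods that are linear in the gradients and have Hessian-dependent gains. The objectives are $C^2$ and strongly convex with condition number $\kappa$, and the initial state is common. There are two main results.

First, the common-state forms of DOCMC and DOAOC converge globally and Q-superlinearly when $\kappa\le2$. When $\kappa>2$, no common-state method of the class does so for all scalar objectives, whatever its memory. The global claim of [1] therefore needs the restriction $\kappa\le2$, and no redesign of the common gains removes it.

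Second, R-superlinear convergence remains possible, at a price that we determine up to constants. Suppose that the gains grow at most exponentially and that, for Lipschitz Hessians, the guaranteed number of correct digits locally doubles every $T\le\sqrt{\kappa-1}$ iterations. Then the global worst-case error is asymptotically multiplied by at least $(\kappa-1)/(e^2T^2)$ per $T$ iterations. For every integer $T$, a modification of DOAOC achieves the factor $8\kappa/T^2$. Thus a stable method needs $\Theta(\sqrt\kappa)$ iterations for each doubling.

Section II defines the class of methods. Section III describes its structure and presents the algorithm. The bounds are proved in Section IV, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $I$ is the identity matrix, and $A\preceq B$ means that $B-A$ is positive semidefinite.

## II. PROBLEM FORMULATION

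### A. Graph theory

There are $n$ agents communicating over a directed graph.

**Assumption 1.** The graph is balanced and strongly connected, and exact network averages are available in each iteration.

As in [1], a server or a finite-time consensus protocol can supply the averages. The lower bounds below allow unlimited communication.

### B. Distributed optimization

The agents seek the minimizer $x^*$ of $f=\frac1n\sum_i f_i$, where $f_i:\mathbb R^p\to\mathbb R$.

**Assumption 2.** Each $f_i$ is $C^2$ and $m_1I\preceq\nabla^2f_i\preceq m_2I$, with known constants $0<m_1<m_2$.

Both assumptions hold throughout, and $\kappa=m_2/m_1$. A *linear feedback method* starts every agent at the same point $x(0)$ and uses

$$x_i(k+1)=x_i(k)+u_i(k),\qquad u_i(k)=-\sum_{j=0}^k\sum_{l=1}^nK^{il}_{kj}\,\nabla f_l(x_l(j)).\tag{1}$$

The matrices $K^{il}_{kj}$ are arbitrary functions of $m_1,m_2$ and of all Hessians measured at the agents' states up to time $k$. The method is *common-state* if the gains do not depend on $i$. We then write $x(k)$ for the state, $g(k)=\nabla f(x(k))$ and $h(k)=\nabla^2f(x(k))$.

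The common-state forms of DOCMC, with control weight $rI$, and of DOAOC [1, Remarks 4 and 5] are $u(k)=-M_k(h(k))g(k)$, where respectively

$$M_k(h)=\big[I-(I+h/r)^{-k-1}\big]h^{-1},\qquad M_k(h)=\big[I-(I-\eta h)^{k+1}\big]h^{-1}.\tag{2}$$

We take $r>0$ and $0<\eta\le1/m_2$.

**Remark 1.** Differences between states are linear in past gradients, so (1) includes consensus and momentum terms. It covers gradient tracking, Nesterov's method, and Newton's method with predetermined damping or averaged Hessians.

Convergence is *Q-superlinear* if $\|x(k+1)-x^*\|\le\varepsilon_k\|x(k)-x^*\|$ for all large $k$, where $\varepsilon_k\to0$ may depend on the instance. This is the type of estimate in [1, Theorems 1 and 2].

Let $E_k(\omega)$ be the supremum of $\max_i\|x_i(k)-x^*\|$ over instances with $\|x(0)-x^*\|\le1$ and $\omega$-Lipschitz Hessians. Let $E_k(\infty)$ be the supremum without the Lipschitz condition. A method is *stable* if $\sup_kE_k(\infty)<\infty$. It has *order at least* $\rho>1$ if there is $\omega>0$ such that, for every $1<\rho'<\rho$,

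$$E_k(\omega)\le\exp\big(-(\rho')^k\big)\quad\text{for all large }k.\tag{3}$$

This worst-case R-order is a local property, since $\omega$ may be small.

*Problem:* Determine when a linear feedback method can converge globally and Q-superlinearly, and find the largest order of a stable one.

## III. DISTRIBUTED OPTIMIZATION METHODS USING LINEAR FEEDBACK

### A. Structure of the Methods

To *freeze* a method along a sequence of Hessians is to use the gains belonging to that sequence, whatever the objective is. The frozen and true runs coincide if the objective has those Hessians at the visited points.

**Lemma 1.** Fix $\mu>0$ and put $w_l(j)=x_l(j)-\nabla f_l(x_l(j))/\mu$. A frozen method satisfies

$$x_i(k)=\Pi^i_kx(0)+\sum_{j<k}\sum_lA^{il}_{kj}w_l(j),\qquad \Pi^i_k+\sum_{j<k}\sum_lA^{il}_{kj}=I,\tag{4}$$

with matrices independent of the objective.

*Proof.* Use induction on $k$. Each gradient in (1) equals $\mu(x_l(j)-w_l(j))$, and so is a combination of $x(0)$ and the points $w$ whose coefficients sum to zero. ∎

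In the scalar constructions all agents have the same objective $f$, and we write $G=f'$. Call $G$ *admissible* if it is $C^1$ and $m_1\le G'\le m_2$. The next lemma makes the Hessians uninformative, an idea also used in [6].

**Lemma 2.** Let $G$ be $C^1$ with $m_1<G'<m_2$. Let $X\subset\mathbb R$ have no finite accumulation point, and let $H:X\to(m_1,m_2)$. Then some admissible $\tilde G$ satisfies $\tilde G=G$ and $\tilde G'=H$ on $X$.

*Proof.* For every $\zeta>0$ there is a smooth $b$ supported in $[-1,1]$ with $b(0)=0$, $b'(0)=1$ and $-\zeta\le b'\le1$. For each $x\in X$, add $(H(x)-G'(x))\,\ell\, b((\cdot-x)/\ell)$ to $G$. Choose $\ell\le1$ and $\zeta$, depending on $x$, small enough that the supports are disjoint and the new derivative stays in $(m_1,m_2)$. This is possible because that derivative can be kept arbitrarily close to the segment joining $G'(x)$ and $H(x)$. ∎

### B. Distributed Optimization Algorithm

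The algorithm makes the gradient small before each DOAOC step. It uses two gradient methods of Kim and Fessler, both of which are linear in the gradients with predetermined scalar coefficients. For a convex $f$ with a minimizer and an $m_2$-Lipschitz gradient, $N$ steps of OGM [12] and OGM-G [13] give, respectively,

$$f(x_N)-f(x^*)\le\frac{m_2\|x_0-x^*\|^2}{(N+1)^2},\qquad \|\nabla f(x_N)\|^2\le\frac{4m_2(f(x_0)-f(x^*))}{(N+1)^2}.\tag{5}$$

Both bounds also hold for $N=0$. Their concatenation was suggested in [14].

**Algorithm 1** (periodic DOAOC with integer period $T\ge1$).

For $s=0,1,\dots$, each agent performs the following steps using network averages.

1. From $x(sT)$, take $\lfloor(T-1)/2\rfloor$ steps of OGM.
2. Take $\lceil(T-1)/2\rceil$ steps of OGM-G, reaching $y$.
3. Obtain $g=\nabla f(y)$ and $h=\nabla^2f(y)$.
4. Set $M=I/m_2$ and repeat $M\leftarrow2M-MhM$ a total of $s$ times.
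5. Set $x((s+1)T)=y-Mg$.

### C. Discussion of the Algorithm

- Step 4 is Schulz's iteration [15]. It squares $I-Mh$, so it produces $M=[I-(I-h/m_2)^{2^s}]h^{-1}$ without inversion. This is the DOAOC gain with $2^s$ terms. Algorithm 1 is a common-state linear feedback method with bounded gains.
- A nonlinear test removes the need for a long period. One may keep a Newton step if it halves the gradient norm, and otherwise replace it by a gradient step with step size $1/m_2$. Accepted gradient norms then decrease geometrically, and for small $\omega$ every Newton step is kept. This familiar safeguard is stable and has order two for every $\kappa$, so the limits below are caused by linearity.

## IV. CONVERGENCE ANALYSIS

### A. Q-Superlinear Convergence

We begin with the algorithms of [1]. The positive part is the standard descent argument for Newton's method.

**Theorem 1.** If $\kappa\le2$, both iterations (2) converge Q-superlinearly from every initial state. If $\kappa>2$, there is one smooth scalar objective satisfying Assumption 2 on which, for every $r>0$ and every $0<\eta\le1/m_2$, each iteration diverges from some initial state.

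*Proof.* The gains satisfy $0\prec M_k(h)\preceq h^{-1}$ and tend to $h^{-1}$ uniformly. Let $\kappa\le2$. For a step $d=-Mg$ with $0\prec M\preceq h^{-1}$ we have $g^\top d\le-d^\top hd$, so

$$f(x+d)-f(x)\le\int_0^1(1-t)\,d^\top\big[\nabla^2f(x+td)-2\nabla^2f(x)\big]d\,dt\le0.\tag{6}$$

The states are therefore bounded, and the decrements of $f$ tend to zero. Suppose a subsequence tends to a point other than $x^*$. Its steps tend to a nonzero Newton step. The limiting integrand in (6) is continuous, nonpositive, and negative at $t=0$, which is a contradiction. Hence $x(k)\to x^*$.

Let $\bar h(k)$ be the mean Hessian on the segment from $x^*$ to $x(k)$. At step $k$ the error is multiplied by $I-M_k(h(k))\bar h(k)$, which tends to zero.

Now let $\kappa>2$, and choose

$$m_1<\mu,\qquad 2\mu<\lambda<m_2.\tag{7}$$

Take a smooth 1-periodic $f''$ with values in $[m_1,m_2]$, minimum $m_1$ and mean $\lambda$. Choose a compact interval $Y$ with $f''(Y)=[m_1,\mu]$. For an integer $z$ and $x\in Y+z$, the update map satisfies

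$$F_k(x)=\big(1-\lambda M_k(f''(x))\big)z+O(1),$$

uniformly in $k$ and $z$.

Apart from $k=0$ in DOAOC, the numbers $M_k(m_1)-M_k(\mu)$ are positive and have a positive limit. Hence there are $c,z_0>0$ such that, for these $k$ and $|z|\ge z_0$, the interval $F_k(Y+z)$ contains an integer translate $Y+z'$ with $|z'|\ge c|z|$. Since $\lambda/\mu-1>1$, after enlarging $z_0$ we also have $|z'|\ge q|z|$ for all large $k$, with a fixed $q>1$.

A sufficiently large first $z$ thus gives a sequence of intervals tending to infinity, each covered by the image of the preceding one. Their nested compact preimages contain a point with a divergent orbit. For DOAOC, start this construction at $k=1$. The map $F_0(x)=(1-\eta\lambda)x+O(1)$ is onto, so it supplies the initial state. ∎

Memory might be expected to raise the threshold. The Dennis–Moré theorem [16] says that the steps of a Q-superlinear run approach Newton steps along that run. We need more: the *coefficients* must be close to Newton's, so that the conclusion transfers to a different objective.

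For a scalar common-state method, write $x_k,g_k,w_k$ for the quantities at time $k$. With $x_0=1$, formula (4) reads

$$x_k=\pi_k+\sum_{j<k}a_{kj}w_j,\qquad w_j=x_j-g_j/\mu.\tag{8}$$

**Lemma 3.** Let $\mu\in(m_1,m_2)$ and $0<\varepsilon\le1/16$. Suppose that a common-state linear feedback method started at $1$ converges Q-superlinearly for every admissible $G$. Then some admissible function has a run $(\bar x_k)$ with nonzero gradients $\bar g_k$ and Hessians $H_k\in(m_1,m_2)$ such that, for some $s_1$:

(a) $H_k=\mu$ and $|\bar g_{k+1}|\le|\bar g_k|/8$ for $k\ge s_1$;

(b) the coefficients frozen along $(H_k)$ satisfy

$$|a_{k,k-1}-1|+\sum_{j=s_1}^{k-2}|a_{kj}|\le10\varepsilon\qquad(k>s_1).\tag{9}$$

*Proof.* Since $m_1|x-x^*|\le|G(x)|\le m_2|x-x^*|$, the gradients of every run tend to zero Q-superlinearly.

*Step 1: uniform contraction.* Put $\bar\tau=\frac12\min(\mu-m_1,m_2-\mu)$. Call an admissible $G$ *flat* if $G'=\mu$ near its zero. Consider triples $(G,K,\tau)$ such that $G$ is flat, its gradients $g_0,\dots,g_K$ are nonzero, $\tau>0$, and $\sup|G'-\mu|+2\tau\le\bar\tau$.

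For such a triple, let $\mathcal U$ consist of the flat $\tilde G$ with $\sup|\tilde G'-G'|<\tau$ that have the same values and derivatives as $G$ at $x_0,\dots,x_K$. We claim that some triple satisfies

$$|\tilde g_{k+1}|\le\varepsilon|\tilde g_k|\quad\text{whenever }\tilde G\in\mathcal U,\ k\ge K,\ \tilde g_0\cdots\tilde g_k\ne0.\tag{10}$$

Otherwise, start from $(\mu x,0,\bar\tau/2)$ and repeatedly replace the triple by $(\tilde G,k+1,\tau/2)$, where $\tilde G$ and $k$ violate (10). The derivatives converge uniformly, and each replacement preserves the data fixed so far. The limit is admissible and has $|g_{k+1}|>\varepsilon|g_k|$ infinitely often, a contradiction. Fix a triple satisfying (10).

*Step 2: moving the minimizer.* Take a smooth $\chi$ that equals $1$ on $[-1/4,1/4]$, vanishes outside $[-1/2,1/2]$, and has $|\chi'|\le5$. If a function equals $\mu(x-c)$ for $|x-c|\le\ell$, a *shift by $v$ with radius $\ell$* subtracts $\mu v\chi((x-c)/\ell)$ from it. The result equals $\mu(x-c-v)$ for $|x-c|\le\ell/4$. The derivative changes by at most $5\mu|v|/\ell$, and only where $\ell/4\le|x-c|\le\ell/2$.

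Call a function in $\mathcal U$, with zero $c$, *ready at $k\ge K$* if:

- its gradients up to time $k$ are nonzero;
- it equals $\mu(x-c)$ for $|x-c|\le|x_k-c|$;
- $|x_j-c|\ge|x_k-c|$ for all $j\le k$.

In that case $w_k=c$. Write $y_k=x_k-w_k=g_k/\mu$.

Some $G_0\in\mathcal U$ is ready at some $k_0$. Indeed, if the run of $G$ never reaches its zero, take $G_0=G$ and a late time of closest approach so far. If it first reaches the zero at $k_0$, shift by a sufficiently small $v\ne0$, with a radius that excludes all earlier states.

Choose $0<\tau'\le\varepsilon$ with $5\mu\tau'<\tau-\sup|G_0'-G'|$. We continue from $G_0$ inductively. If the current function is ready at $k$, then (10) and monotonicity give $|x_{k+1}-w_k|\le\varepsilon|y_k|$. Shift with radius $|y_k|$ by any $v_{k+1}$ such that

$$|v_{k+1}|\le\tau'|y_k|,\qquad w_k+v_{k+1}\ne x_{k+1}.\tag{11}$$

The data up to time $k$ are unchanged, and

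$$w_{k+1}=w_k+v_{k+1},\qquad 0<|y_{k+1}|\le2\varepsilon|y_k|.\tag{12}$$

The interval $|x-w_{k+1}|\le|y_{k+1}|$ lies within distance $3|y_k|/16$ of $w_k$. Successive changes of the derivative therefore have disjoint supports. The new function belongs to $\mathcal U$ and is ready at $k+1$.

All continuations obeying (11) have the same Hessian sequence $(H_k)$, which equals $\mu$ from $k_0$ on. They consequently share the coefficients in (8).

*Step 3: bounding the coefficients.* Choose one infinite continuation with $|v_{k+1}|\le2^{-k}\tau'|y_k|$. The derivatives converge uniformly, so this is the run of an admissible limit function. Mark its quantities with bars. Part (a) follows from (12). Q-superlinear convergence gives $\bar y_s/\bar y_{s-1}\to0$, so there is $s_1>k_0$ with

$$|\bar x_s-\bar w_{s-1}|<\tau'|\bar y_{s-1}|\qquad(s\ge s_1).$$

Fix $k>s\ge s_1$ and put $\sigma=\tau'|\bar y_{s-1}|$. Follow the barred run through time $s-1$, and then take $v_s=\pm\sigma$. Both choices obey (11) and give $|y_s^\pm|\le2\sigma$. Hence $|y_k^\pm|\le2\sigma(2\varepsilon)^{k-s}$.

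The shifts $v_{s+1},\dots,v_k$ can be arbitrarily small. As they tend to zero, (8) shows that $y_k^--y_k^+\to2\sigma S_{ks}$, where $S_{ks}=1-\sum_{j=s}^{k-1}a_{kj}$. Thus $|S_{ks}|\le2(2\varepsilon)^{k-s}$.

Finally, $1-a_{k,k-1}=S_{k,k-1}$ and $a_{kj}=S_{k,j+1}-S_{kj}$ for $j\le k-2$. The left side of (9) is therefore at most $8\varepsilon/(1-2\varepsilon)\le10\varepsilon$. ∎

We can now show that the threshold of Theorem 1 is optimal among common-state methods.

**Theorem 2.** Let $\kappa>2$ and $p=1$. For every common-state linear feedback method, there is an objective satisfying Assumption 2 on which the run from $x(0)=1$ does not converge Q-superlinearly. No bound or continuity condition on the gains is needed.

*Proof.* Suppose otherwise. Choose $\mu,\lambda$ as in (7), then $q>1$ with $\mu(1+q^3)<\lambda$, and then $0<\varepsilon\le1/16$ with $1-10\varepsilon\ge1/q$. Apply Lemma 3 and freeze the method along $(H_k)$. We construct a divergent run with these same Hessians.

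By part (a), some $s\ge s_1$ has $\bar x_s\ne\bar x_j$ for all $j\ne s$. Choose an integer $J\ge1$ with $(q^2-q)q^J\ge1$. By interpolation, there is a function $\psi$, a polynomial times $e^{-x^2}$, such that

$$\lambda\bar x_j+\psi(\bar x_j)=\bar g_j\qquad(j\le s+J).$$

The frozen states for the gradient $\lambda x+t\psi(x)$ are real analytic in $t$. At $t=1$ they equal $\bar x_j$ for $j\le s+J$. Hence there are arbitrarily small $t$ for which

$$\bar x_i\ne\bar x_j\ \Longrightarrow\ x_i\ne x_j\qquad(i,j\le s+J).\tag{13}$$

Fix such a $t$ with $\lambda+t\psi'$ in a compact subinterval of $(\mu(1+q^3),m_2)$.

Take a smooth, compactly supported $b$ with $0\le b\le1$ and $b(x_s)=1$, vanishing near the other states $x_j$, $j\le s+J$. Put

$$G_\alpha(x)=\lambda x+t\psi(x)-\mu\alpha b(x).$$

For $\alpha$ in a small interval around zero, we have $\mu(1+q^3)<G_\alpha'<m_2$. The frozen states $x_0,\dots,x_s$ do not depend on $\alpha$, and $b(x_j)=0$ for $s<j\le s+J$.

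Let a dot denote $d/d\alpha$. Then $\dot w_j=0$ for $j<s$, $\dot w_s=1$, and for $k>s$,

$$\dot x_k=\sum_{j=s}^{k-1}a_{kj}\dot w_j,\qquad \dot w_k=\big(1-G_\alpha'(x_k)/\mu\big)\dot x_k+b(x_k).$$

We claim that $|\dot w_k|\ge q|\dot w_{k-1}|$ for $k>s$. If this holds before time $k$, then (9) gives $|\dot x_k|\ge|\dot w_{k-1}|/q$, and so

$$|\dot w_k|\ge q^2|\dot w_{k-1}|-b(x_k).$$

For $k\le s+J$ the last term vanishes. For larger $k$ we have $|\dot w_{k-1}|\ge q^J$, and the choice of $J$ completes the induction.

Thus $|\dot x_k|\ge q^{k-s-2}$, and $x_k$ is strictly monotone in $\alpha$, for $k>s$. The set $\{\alpha:|x_k|\le k\}$ has measure at most $2kq^{s+2-k}$. By the Borel–Cantelli lemma, $|x_k|\to\infty$ for almost every $\alpha$. After excluding countably many further values, no state with $k>s$ equals any of $x_0,\dots,x_s$. Fix such an $\alpha$.

If $x_i=x_j$, then $H_i=H_j$. This follows from (13) when $i,j\le s$, and both Hessians equal $\mu$ when $i,j>s$. Lemma 2 therefore gives an admissible function with value $G_\alpha(x_k)$ and derivative $H_k$ at every $x_k$. Its true run is the divergent frozen run, a contradiction. ∎

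### B. The Optimal Order

The dimension is now arbitrary, and the agents may have different states.

**Assumption 3.** There is $C$ such that $\|K^{il}_{kj}\|\le C^{k+1}$ for all indices and Hessian histories.

The next lemma shows that each doubling of the accuracy forces one more almost vanishing coefficient in the method's error polynomial.

**Lemma 4.** Suppose that a linear feedback method satisfies Assumption 3 and has order at least $2^{1/T}$. Let $\mu\in(m_1,m_2)$, $0<\theta<1/T$ and $\theta\le1$. For every large $k$ there is a real polynomial $P(\delta)$ of degree at most $k$ such that:

(a) $P(1)=1$ and $|P|\le E_k(\infty)$ on $[1-m_2/\mu,0]$;

(b) the coefficients of $\delta^i$, $i\le\theta k$, have modulus at most $e^{-k^5}$.

*Proof.* Freeze the method with all Hessians equal to $\mu I$, and start at the first unit vector. Give every agent the same objective, with gradient $(G(x^1),\mu x^2,\dots,\mu x^p)$ and $G(0)=0$. The points $w$ in (4) then have only a first coordinate.

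List the first coordinates of the $\nu=n(k+1)$ states up to time $k$ in chronological order as $z_1,\dots,z_\nu$. Taking the $(1,1)$ entries in (4) gives

$$z_t=\pi_t+\sum_{1\le s<t}a_{ts}w_s,\qquad \pi_t+\sum_sa_{ts}=1,\qquad w_s=z_s-G(z_s)/\mu.\tag{14}$$

Here $a_{ts}=0$ unless $s$ belongs to an earlier time than $t$. By the induction in Lemma 1 and Assumption 3, $|\pi_t|+\sum_s|a_{ts}|\le e^{O(k^2)}$. Let index $0$ represent the minimizer, with $z_0=w_0=\pi_0=a_{0s}=0$.

Define $P_0=0$ and $P_t(\delta)=\pi_t+\delta\sum_sa_{ts}P_s(\delta)$. For $t\ge1$, these polynomials have degree at most $k$, value $1$ at $1$, and coefficients of size $e^{O(k^3)}$. Put $P=P_\nu$.

For $G(x)=\lambda x$ with $\mu\le\lambda<m_2$, the frozen run is $z_t=P_t(1-\lambda/\mu)$. Lemma 2, applied to $\{z_0,\dots,z_\nu\}$ with $H=\mu$, makes it a true run. This proves (a), the endpoint following by continuity.

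For (b), we construct an objective with an $\omega$-Lipschitz Hessian whose perturbations cannot cancel. Here $\omega$ is the constant in (3).

*Step 1: a finite list of linear forms.* Consider any map $\sigma$ with $\sigma(t)\in\{0,\dots,t-1\}$ for $1\le t\le\nu$. It defines a tree rooted at $0$. Put $\Delta_j=w_j-w_{\sigma(j)}$. Telescoping along the tree gives, for $0\le t'<t\le\nu$,

$$z_t-z_{t'}=\beta_0+\sum_{j=1}^\nu\beta_j\Delta_j,\qquad P_t-P_{t'}=\beta_0+\delta\sum_{j=1}^\nu\beta_j(P_j-P_{\sigma(j)}).\tag{15}$$

In both identities, $\beta_0=\pi_t-\pi_{t'}$, and $\beta_j$ is the sum of $a_{ts}-a_{t's}$ over the subtree rooted at $j$. As $\sigma,t,t'$ vary, at most $W=\nu!\,\nu^2$ vectors $\beta$ occur. This list does not depend on $G$.

*Step 2: choosing the objective.* Put $\phi(d)=\min(d,1)^2$ and $\gamma=c\,5^{-\nu}$, with a small constant $c>0$. For $j=1,\dots,\nu$, compute $z_j$ from (14). Let $z_{\sigma(j)}$ be a nearest point among $z_0,\dots,z_{j-1}$, and put

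$$d_j=|z_j-z_{\sigma(j)}|,\qquad D_j=\gamma\phi(d_j).$$

Set $w_j=w_{\sigma(j)}+\Delta_j$, where $|\Delta_j|\le D_j$ is chosen so that every listed vector satisfies

$$|\Sigma_j|\ge\frac{|\beta_j|D_j}{2W},\qquad \Sigma_j:=\beta_0+\sum_{s=1}^j\beta_s\Delta_s.\tag{16}$$

This is trivial if $D_j=0$. Otherwise each vector excludes an interval of length at most $D_j/W$, so a choice exists.

These values satisfy

$$|w_t-w_s|\le\gamma5^t\phi(|z_t-z_s|)\qquad(s<t).$$

Indeed, $d_t\le|z_t-z_s|$ and $|z_{\sigma(t)}-z_s|\le2|z_t-z_s|$, so induction gives the factor $1+4\cdot5^{t-1}\le5^t$.

Interpolate the values $w_t$ between neighboring distinct points by rescaled copies of $3u^2-2u^3$, and extend by constants. The resulting $C^1$ function $V$ has $V'(z_t)=0$ and $|V'|\le3c/2$, and $V'$ is $6c$-Lipschitz. For small $c$, independent of $k$, the function $G(x)=\mu(x-V(x))$ is admissible and $G'$ is $\omega$-Lipschitz. Its true run is the constructed one. Hence

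$$|z_\nu|\le E_k(\omega).\tag{17}$$

*Step 3: from distances to coefficients.* By (16), $|\Sigma_{j-1}|\le(1+2W)|\Sigma_j|$. Thus $|\beta_0|$ and all $|\beta_j|D_j$ are at most $(1+2W)^\nu|\Sigma_\nu|$. Put $Z=e^{k^4}$. For large $k$ and the tree actually constructed, (15) gives

$$|\beta_0|\le Z|z_t-z_{t'}|,\qquad|\beta_j|\phi(d_j)\le Z|z_t-z_{t'}|.\tag{18}$$

Also, $Z$ bounds every $|\beta_j|$ and the modulus of every coefficient of $P_t-P_{t'}$.

Put $\tau=e^{-k^6}$ and $\epsilon_i=(\tau/Z)^{2^{i+1}-1}$. We claim that, for every pair $t'<t$,

$$|z_t-z_{t'}|\le\epsilon_i\ \Longrightarrow\ \big|[\delta^i](P_t-P_{t'})\big|\le\tau(\nu Z)^i,\tag{19}$$

where $[\delta^i]$ extracts a coefficient. For $i=0$ this follows from (18). For $i\ge1$, consider term $j$ of the polynomial identity in (15).

- If $|\beta_j|\le\tau$, its contribution is at most $\tau Z$.
- Otherwise, (18) gives $\phi(d_j)\le Z\epsilon_i/\tau=\epsilon_{i-1}^2<1$, so $d_j\le\epsilon_{i-1}$. By induction, its contribution is at most $Z\tau(\nu Z)^{i-1}$.

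Summing over $j$ proves (19).

For $i\le\theta k$ we have $\epsilon_i\ge\exp(-4k^62^{\theta k})$. Since $\theta<1/T$, (3) and (17) give $|z_\nu|\le\epsilon_i$ for large $k$. Apply (19) with $(t,t')=(\nu,0)$. Part (b) follows because $\tau(\nu Z)^k\le e^{-k^5}$ for large $k$. ∎

Polynomials without low-order terms are Lorentz's incomplete polynomials, whose growth is studied in [17], [18]. We include a short proof of the estimate of this type that is needed.

**Lemma 5.** If $P(\delta)=\sum_{i=s}^kc_i\delta^i$ and $b,v>0$, then

$$|P(1)|\le(k+1)\left[\frac{(1+v)^2}{b}\right]^s\left[\frac{(1+v)(b+1+v)}{bv}\right]^{k-s}\max_{[-b,0]}|P|.$$

*Proof.* By Rodrigues' formula for Jacobi polynomials [19, Section 4.3], the functions

$$L_j(t)=\frac{t^{-s}}{j!}\frac{d^j}{dt^j}\big[t^{j+2s}(1-t)^j\big],\qquad0\le j\le k-s,$$

form an orthogonal basis of $\operatorname{span}(t^s,\dots,t^k)$ on $[0,1]$, with squared norms $1/(2j+2s+1)$.

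Put $a=1/b$. Then $|L_j(-a)|$ is the coefficient of $u^j$ in $a^{-s}(a+u)^{j+2s}(1+a+u)^j$. This polynomial has nonnegative coefficients, so evaluation at $u=av$ gives

$$|L_j(-a)|\le\left[\frac{(1+v)^2}{b}\right]^s\left[\frac{(1+v)(b+1+v)}{bv}\right]^j.$$

The second bracket exceeds one. Expand $P(-bt)$ in this basis, evaluate at $t=-a$, and apply the Cauchy–Schwarz inequality with $\sum_j(2j+2s+1)\le(k+1)^2$. ∎

**Theorem 3.** Suppose that a linear feedback method satisfies Assumption 3 and has order at least $2^{1/T}$, where $T>0$ is real. Then $T\ge1$, and

$$\liminf_{k\to\infty}E_k(\infty)^{T/k}\ \ge\ \Phi_\kappa(T):=\sup_{v>0}\frac{\kappa-1}{(1+v)^2}\left[\frac{(\kappa-1)v}{(1+v)(\kappa+v)}\right]^{T-1}.\tag{20}$$

Moreover,

$$\Phi_\kappa(T)\ge\frac{\kappa-1}{T^2}\exp\Big(-1-\frac{T^2}{\kappa-1}\Big).\tag{21}$$

*Proof.* If $T<1$, Lemma 4 with $\theta=1$ contradicts $P(1)=1$. So $T\ge1$.

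Take $0<\theta<1/T$, and delete the terms of degree below $s=\lceil\theta k\rceil$ from the polynomial of Lemma 4. For large $k$, the remaining polynomial is at least $1/2$ at $1$. On $[-b,0]$, where $b=m_2/\mu-1$, its modulus is at most $E_k(\infty)+(k+1)\kappa^ke^{-k^5}$. Lemma 5 gives

$$\liminf_kE_k(\infty)^{1/k}\ge\left[\frac b{(1+v)^2}\right]^\theta\left[\frac{bv}{(1+v)(b+1+v)}\right]^{1-\theta}.$$

Letting $\mu\downarrow m_1$ and $\theta\uparrow1/T$ proves (20).

For $T>1$, take $v=T-1$ and use $(1-1/T)^{T-1}\ge e^{-1}$ and $1+x\le e^x$ to obtain (21). For $T=1$, it follows from $\Phi_\kappa(1)=\kappa-1$. ∎

Algorithm 1 matches this amplification within an absolute constant for integers $T\le\sqrt{\kappa-1}$.

**Theorem 4.** For every integer $T\ge1$, Algorithm 1 has order at least $2^{1/T}$ and satisfies

$$\|x(sT)-x^*\|\le(8\kappa/T^2)^s\,\|x(0)-x^*\|.\tag{22}$$

It is stable if $T\ge\sqrt{8\kappa}$. If $T>\sqrt{8\kappa}$, then $\|x(k)-x^*\|^{1/k}\to0$ from every initial state, with no Lipschitz condition on the Hessians, and (3) holds with $\rho=2^{1/T}$ for every finite $\omega$.

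*Proof.* Put $q=8\kappa/T^2$, $c=1-1/\kappa$ and $\epsilon_s=\|x(sT)-x^*\|$. The step counts $N_1,N_2$ in Steps 1 and 2 satisfy $(N_1+1)(N_2+1)\ge T^2/4$. By (5),

$$\|g\|\le m_1q\epsilon_s,\qquad\|y-x^*\|\le q\epsilon_s.$$

Let $\bar h$ be the mean Hessian on the segment from $x^*$ to $y$. The error after Step 5 is $(\bar h^{-1}-M)g$. Both $\bar h^{-1}$ and $M$ lie between $0$ and $I/m_1$. Also,

$$\|\bar h^{-1}-h^{-1}\|\le\|\bar h-h\|/m_1^2,\qquad\|h^{-1}-M\|\le c^{2^s}/m_1.$$

Therefore

$$\epsilon_{s+1}\le q\epsilon_s\min\big\{1,\ \|\bar h-h\|/m_1+c^{2^s}\big\}.\tag{23}$$

This proves (22). Within a period, all errors are at most a constant times $\epsilon_s$, because the gains are bounded and the gradient is Lipschitz. Stability for $q\le1$ follows. If $q<1$, continuity of the Hessian and (23) give $\epsilon_{s+1}=o(\epsilon_s)$, which proves the stated limit.

For $\omega$-Lipschitz Hessians, $\|\bar h-h\|\le\omega q\epsilon_s/2$. Define

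$$U_s=\frac{\omega q^2}{2m_1}\epsilon_s+\max(1,q)\,c^{2^s}.$$

Then $\epsilon_{s+1}\le U_s\epsilon_s$ and $c^{2^s}\le U_s$, so $U_{s+1}\le U_s^2$. By (22), there is $s_0$ with $U_{s_0}\le1/2$ for all instances with $\epsilon_0\le1$. This holds for every $\omega$ if $q<1$, and for sufficiently small $\omega$ otherwise. Hence $U_s\le2^{-2^{s-s_0}}$ for $s\ge s_0$, which gives (3). ∎

**Corollary 1.** Fix $n$ and $p$. Let $\rho^*(\kappa)$ be the supremum of the orders of stable linear feedback methods satisfying Assumption 3. Then $\rho^*(\kappa)=2$ if and only if $\kappa\le2$, and

$$2^{1/\lceil\sqrt{8\kappa}\,\rceil}\le\rho^*(\kappa)\le\min\big\{2,\ 2^{2/\sqrt{\kappa-1}}\big\}.$$

In particular, $\rho^*(\kappa)=1+\Theta(\kappa^{-1/2})$.

*Proof.* The lower bound is Theorem 4. By Theorem 3, a stable method of order at least $2^{1/T}$ has $T\ge1$ and $\Phi_\kappa(T)\le1$. If $T^2\le(\kappa-1)/4$, then (21) gives $\Phi_\kappa(T)\ge4e^{-5/4}>1$. This proves the upper bound.

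For $\kappa\le2$, Algorithm 1 with $T=1$ has order two, and (6) gives $E_k(\infty)\le\sqrt\kappa$. For $\kappa>2$, fix $v>0$ with $(1+v)^2<\kappa-1$ in (20). Then $\Phi_\kappa(T)>1$ for all $T$ near $1$, so $\rho^*(\kappa)<2$. ∎

## V. CONCLUSIONS

This paper has examined the global superlinear convergence sought in [1] over all methods with linear gradient feedback and Hessian-dependent gains. For common-state methods, Q-superlinear convergence on the whole function class has the exact threshold $\kappa=2$, which DOCMC and DOAOC already reach. For stable methods with at most exponentially growing gains, the best worst-case order is $1+\Theta(\kappa^{-1/2})$, and a periodic form of DOAOC attains this rate. The exact leading constant remains open.
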